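# Iterated logarithms and uniformly efficient rejection for Pfaffian densities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give one exact rejection algorithm for all univariate densities proportional to a Pfaffian function. This class contains every formula built from arithmetic, exp, log and arctan, and allows Bessel factors $K_\lambda$ of any real order. Neither concavity nor a normalization constant is needed. The expected number of iterations is at most $1+\epsilon$, with a table whose size is bounded in terms of $\epsilon$ and the format of the formula, whatever the parameters. The set-up makes a bounded number of calls to an exact solver for zeros and limits. The hat is piecewise exponential after at most $r+1$ logarithmic substitutions, where $r$ is the number of auxiliary functions in the formula, and $r+1$ is optimal. With a stronger solver, also called during generation, every exp-log family in any fixed dimension has a uniformly fast generator. Some solver is indispensable: we exhibit a log-concave family for which no generator using only elementary operations has bounded expected time, set-up included.

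KEYWORDS AND PHRASES. Random variate generation. Rejection method. Uniformly fast algorithms. Pfaffian functions. Lower bounds.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 65C10. Secondary 68Q17, 03C64.

## Introduction

A function $f$ on an open interval $I$ is *Pfaffian of format* $(r,D)$, where $r\ge0$ and $D\ge2$, if there are analytic functions $w_1,\dots,w_r$ on $I$ with

$$w_j'=\frac{P_j(x,w_1,\dots,w_j)}{Q_j(x,w_1,\dots,w_{j-1})},\qquad f=\frac{P(x,w_1,\dots,w_r)}{Q(x,w_1,\dots,w_r)}. \tag{1}$$

All numerators and denominators are real polynomials of degree at most $D$, and the denominators do not vanish on $I$. If $f\ge0$ and $0<\int f<\infty$, we want a random variate with density proportional to $f$.

The format does not involve the coefficients or the interval, so a parametric family usually has a single format, shared by all its truncations. Here are some examples.

- The generalized inverse gaussian (GIG) function $x^{\lambda-1}e^{-\omega(x+1/x)/2}$ has format $(1,3)$, with $w_1=f$. More generally, $r=1$ whenever $f'/f$ is rational.
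- The function $x^{a-1}e^{-bx}K_\lambda(x)^{-\nu}$, which is the conjugate prior for the GIG parameter $\omega$, has format $(2,4)$. Take $w_1=K_\lambda'/K_\lambda$, which satisfies a Riccati equation, and $w_2=f$. Similarly, the generalized hyperbolic densities have $r=3$.
- A straight-line program of length $\ell$ that uses real constants, arithmetic, exp, log and arctan, and is defined throughout $I$, has $r\le\ell$ and $D=2^{O(\ell)}$. Take one $w_j$ for each transcendental operation and differentiate the program line by line.

A generator is *uniformly fast* if its expected time is bounded over the whole family. Outside a few classes defined by shape, such generators have been found one family at a time. Devroye (2014) obtained one for the GIG law by passing to $\log X$, whose density is log-concave, and remarked that this device often helps. We show that the same device, iterated and applied piecewise, handles every Pfaffian family.

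We use the real number model of Devroye (1986). The *elementary operations* are arithmetic, comparison, truncation, square root, exp, log, sin, cos, arctan, and drawing a uniform variate. Each takes unit time. We assume that $f$ can be evaluated.

The general algorithm of Devroye (2014) also presupposes the solutions of a few equations, for the mode and for two design points. We make this kind of step explicit. A *solver* takes a function on an interval, built from $f$, its derivatives and elementary functions. It returns the exact isolated zeros, or reports that the function vanishes identically. It also returns values and one-sided limits. It is never asked for an integral.

There are four results.

1. With a solver in the set-up only, every family of fixed format has a uniformly fast generator with rejection constant at most $1+\epsilon$. At most $r+1$ nested logarithms are used (Theorem 1).
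2. For hats of our type, $r$ nested logarithms do not suffice (Theorem 2).
3. If functions definable in the real exponential field can be evaluated in unit time, then every exp-log family on $\mathbf R^d$, with $d$ fixed, has a uniformly fast generator (Theorem 3).
4. With elementary operations alone, and with the set-up time counted, some log-concave families of fixed format have no uniformly fast generator of any kind (Theorem 4).

## A transformed density

A *scale of depth* $k$ on an open interval $J$ is a sequence

$$z_0=x,\qquad z_{j+1}=\log|z_j-c_j|,\quad 0\le j<k,$$

where the constant $c_j$ is not in $z_j(J)$. It is inverted by $z_j=c_j\pm e^{z_{j+1}}$, with signs that are fixed on $J$. A *cap of depth* $k$ is an integrable function on $J$ of the form

$$h=\gamma e^{\kappa z_k}|z_k'|=\gamma\exp(\kappa z_k-z_1-\dots-z_k),\qquad \gamma\ge0,\ \kappa\in\mathbf R. \tag{2}$$

If $X$ has density proportional to $h$, then $z_k(X)$ is uniform or truncated exponential. A *hat* for $f$ is obtained by cutting $I$ at finitely many points and giving each part a cap that dominates $f$ there.

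We must decide where to cut and where to put the centers $c_j$. For this we use a second sequence of variables, which has no centers. Each new variable is minus the log-density of the previous one:

$$y_0=x,\qquad f_k=\frac{f}{|y_k'|},\qquad y_{k+1}=-\log f_k,\qquad s_k=\frac{y_{k+1}'}{y_k'}.$$

All of these are functions of $x$, defined where $f>0$ and the denominators are nonzero. Up to normalization, $f_k$ is the density of $y_k(X)$.

Since $f_{k+1}=f_k/|s_k|$, we have $y_{k+2}=y_{k+1}+\log|s_k|$. Differentiating with respect to $y_{k+1}$ gives $s_{k+1}=1+s_k^{-2}\,ds_k/dy_k$. Hence, for $p>0$,

$$\frac{d^2}{dy_k^2}\,f_k^{-p}=p\,s_k^2\,f_k^{-p}\,(p-1+s_{k+1}). \tag{3}$$

So if $s_{k+1}$ stays away from zero, some power of $f_k$ is convex or concave, and this will give a hat. The difficult case is $s_{k+1}\approx0$, where $f_k$ resembles $1/|y_k-c|$. The GIG density with small $\lambda$ and $\omega$ behaves like this over a long range, with $k=0$. That is where a logarithm should be taken.

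Fix $\delta>0$. An interval is *slow to level* $k$ if $f>0$ on it, $y_1',\dots,y_k'$ do not vanish on it, and $|s_j|\le\delta$ there for $1\le j\le k$. On such an interval, $y_k$ can be replaced by a variable with an explicit inverse.

LEMMA 1. *If $J$ is slow to level $k$ and $\delta\le2^{-k-1}$, then $J$ has a scale of depth $k$ with*

$$1/2\le|z_k'/y_k'|\le2.$$

PROOF. We construct $z_j$ with $1/\rho_j\le|z_j'/y_j'|\le\rho_j$, where $\rho_0=1$ and $\rho_{j+1}=\rho_j^2/(1-\delta)$. Suppose that $z_j$ is given, with $j<k$. Use $y=y_{j+1}$ as the variable, let $(y_-,y_+)$ be its range, and write dots for derivatives in $y$. The function

$$\phi=|\dot y_j|=f_{j+1}/f_j=\exp(y_{j+1}-y_{j+2})$$

satisfies $\dot\phi/\phi=1-s_{j+1}\in[1-\delta,1+\delta]$. It is therefore increasing and has a finite limit $\phi_-\ge0$ at $y_-$. Since $\phi/\rho_j\le|\dot z_j|\le\rho_j\phi$, we have

$$\frac{\dot\phi}{(1+\delta)\rho_j}\le|\dot z_j|\le\frac{\rho_j\dot\phi}{1-\delta}.$$

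Put $Z=\phi_-+\int_{y_-}^y|\dot z_j|$. Integration gives

$$\frac{\phi}{(1+\delta)\rho_j}\le Z\le\frac{\rho_j\phi}{1-\delta}.$$

Moreover, $Z=|z_j-c_j|$ for a constant $c_j$, which is determined by the limits of $z_j$ and $\phi$ at $y_-$. Then $z_{j+1}=\log Z$ has

$$\dot z_{j+1}=|\dot z_j|/Z\in\left[(1-\delta)\rho_j^{-2},\,(1+\delta)\rho_j^2\right]\subseteq[1/\rho_{j+1},\rho_{j+1}].$$

Finally, $1/\rho_k=(1-\delta)^{2^k-1}\ge1-2^k\delta\ge1/2$. $\square$

## History

Uniform bounds for whole classes of densities are known under shape conditions. Examples are log-concavity (Devroye, 1984, 2014, 2026) and concavity after a power transformation (Hörmann, 1995). The book by Hörmann, Leydold and Derflinger (2004) covers this approach. Other families have needed separate treatment, such as the GIG law (Devroye, 2014; Hörmann and Leydold, 2014), the Pearson IV law (Devroye and Hill, 2026), and the von Mises-Fisher and expectile-based laws (Power, 2026a, 2026b).

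Several automatic methods go beyond concavity. Evans and Swartz (1998) and Botts, Hörmann and Leydold (2013) allow inflection points. Görür and Teh (2011) extend the adaptive method of Gilks and Wild (1992) to log-densities with a concave and a convex part. Sainudiin and York (2013) apply interval arithmetic to a formula. These methods refine a partition until it suits the density at hand. We know of no bound on the size of such partitions in terms of the format alone. For hats made of constants, exponentials and powers of linear functions, Theorem 2 shows that there is none.

Several of our ideas come from real analytic geometry. Iterated logarithms with centers appear in the preparation theorem of Lion and Rolin (1997). Bounding the number of orders of growth by a transcendence degree is an idea of Rosenlicht (1983), who worked with germs at infinity. Lemma 4 below is a quantitative relative of it, uniform over intervals and coefficients. Zeros are counted by the theorem of Khovanskii (1991).

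The lower bound in Theorem 4 is inspired by the example of Osgood (1916) of an explicitly parametrized set that satisfies no analytic equation. Its proof combines the theorem of Ax (1971) with a tower argument of the kind found in Chow (1999).

## The design of a rejection method for a Pfaffian density

Three kinds of intervals can be covered directly. Case (ii) below is a form of Hörmann's transformed density rejection.

LEMMA 2. *Let $J$ be slow to level $k$, with $\delta\le2^{-k-1}$ and $\int_Jf<\infty$.*

*(i) If $y_{k+1}$ has finite oscillation $\Omega$ on $J$, then one cap of depth $k$ covers $f$ on $J$, with area at most $4e^\Omega\int_Jf$.*

*(ii) If $y_{k+1}'\ne0$ and $s_{k+1}\ge\delta$ on $J$, then at most two caps of depth at most $k+1$ cover $f$ on $J$, with area at most $(16/\delta)\int_Jf$.*

*(iii) The conclusion of (ii) also holds if $y_{k+1}'\neq0$ and $s_{k+1}\le-\delta$ on $J$.*

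PROOF. Take $z_k$ from Lemma 1, so that

$$\tfrac12f_k|z_k'|\le f\le2f_k|z_k'|.$$

In case (i), use the cap $2(\sup_Jf_k)|z_k'|$. It lies between $f$ and $4e^\Omega f$.

In the other two cases, $f_k$ is strictly monotone. At the end of $J$ where $f_k$ is largest, $y_k$ has a finite limit because $f$ is integrable. Hence so does $z_k$. Let $y$ and $z$ be the distances of $y_k$ and $z_k$ from these limits, so that $y/2\le z\le2y$. Write $f_k=F(y)$, where $F$ decreases on $(0,y_+)$ and $\int F=\int_Jf$. Note that $z^{-q}|z'|$ has the form (2), with $z_{k+1}=\log z$ and $\kappa=1-q$.

In case (ii), put $q=1/(1-\delta)\in(1,2]$. By (3), $F^{-1/q}$ is convex. If it tended to zero at the origin, we would have $F\ge cy^{-q}$ there, which is not integrable. Thus $F_0=F(0+)$ is finite.

Let $\tau$ solve $F(\tau)=2^{-q}F_0$. If there is no solution, then $y_+$ is finite and we put $\tau=y_+$. In either case, $\int F\ge F_0\tau/4$. For $y\ge\tau$, convexity gives $F^{-1/q}(y)\ge F_0^{-1/q}(1+y/\tau)$. Therefore

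$$f\le2F_0\min\left(1,(2\tau/z)^q\right)|z'|.$$

The right side consists of at most two caps, with area at most $4F_0\tau q/(q-1)=4F_0\tau/\delta$.

In case (iii), put $q=1/(1+\delta)$. By (3), $F^{-1/q}$ is concave. It is also positive, so $y^qF(y)$ is nondecreasing. As $q<1$, integrability forces $y_+<\infty$. With $F_1=F(y_+-)$, we have $\int F\ge F_1y_+$ and

$$f\le2F_1(2y_+/z)^q|z'|.$$

Since $z\le2y_+$, this cap has area at most $4F_1y_+/(1-q)\le8F_1y_+/\delta$. $\square$

The algorithm applies Lemma 2 where it can, and moves up one level elsewhere. Lemma 4 will show that case (i) always applies at level $r+1$. The design constants are

$$m=r+2,\qquad n=2^{m-1}mD,\qquad M=(mn)^{m-1}+1,\qquad \delta=\frac1{4M}.$$

In particular, $\delta\le2^{-r-2}$, as Lemmas 1 and 2 require for $k\le r+1$.

**[Algorithm for densities of format $(r,D)$]**

**[Set-up]**

1. Cut $I$ at the zeros of $f$. Give each part level $0$.
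2. While some interval $J$, of level $k$, is untreated:
   - If $k=r+1$, or if $y_{k+1}$ is constant on $J$, cover $J$ by Lemma 2(i).
   - Otherwise, cut $J$ at the zeros of $y_{k+1}'$, and then at the isolated zeros of $s_{k+1}\pm\delta$. Cover the parts on which $|s_{k+1}|\ge\delta$ by Lemma 2(ii) or (iii). Give the other parts level $k+1$.
3. Call the resulting hat $h_0$. Let $K$ be the largest of the factors $4e^\Omega$ and $16/\delta$ that occurred. Set $\eta=\epsilon/2$ and $i^*=\lceil\log(K/\eta)/\log(1+\eta)\rceil$.
4. Cut each cap at the isolated zeros of $f-(1+\eta)^{-i}h_0$, for $1\le i\le i^*$. On each part, multiply $h_0$ by the smallest $(1+\eta)^{-i}$, $0\le i\le i^*$, for which the product dominates $f$. Call this hat $h$.
5. Build an alias table (Walker, 1977) for the areas of the caps of $h$.

**[Generation]**

**Repeat**

- Pick a cap with probability proportional to its area. Let $k$ be its depth and $(z_-,z_+)$ the range of $z_k$.
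- Draw independent uniform $[0,1]$ variates $U$ and $W$.
- If $\kappa=0$, set $Z_k=(1-U)z_-+Uz_+$. Otherwise set $Z_k=\kappa^{-1}\log\left((1-U)e^{\kappa z_-}+Ue^{\kappa z_+}\right)$.
- For $j=k-1$ down to $0$, set $Z_j=c_j\pm e^{Z_{j+1}}$.

**Until** $W\gamma\exp(\kappa Z_k-Z_1-\dots-Z_k)\le f(Z_0)$.

**Return** $Z_0$.

THEOREM 1. [UNIFORM EFFICIENCY] *There is an absolute constant $C$ such that the following holds for every $f\ge0$ of format $(r,D)$ with $0<\int f<\infty$, and every $\epsilon\in(0,1]$.*

*The algorithm returns a variate with density $f/\int f$ after at most $1+\epsilon$ iterations on average. All caps have depth at most $r+1$, and an iteration takes one evaluation of $f$ and at most $C(r+1)$ elementary operations. The number of caps, and the number of solver calls and elementary operations in the set-up, are at most*

$$(2^rD)^{C(r+1)^2}\,\frac1\epsilon\log\frac2\epsilon .$$

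The proof uses two lemmas. Until its end, all constants implied by $O(\cdot)$ are absolute.

LEMMA 3. *A function of format $(r,D)$ that is not identically zero has at most $(2^rD)^{O(r+1)}$ zeros.*

PROOF. We use the univariate case of Khovanskii's bound (Khovanskii, 1991; see also Gabrielov and Vorobjov, 2004). Let $u_1,\dots,u_R$ be analytic on $\mathbf R$, with each $u_j'$ a polynomial of degree at most $\alpha$ in $u_1,\dots,u_j$. Then a polynomial of degree $\beta$ in the $u_j$ has at most $2^{R(R-1)/2}\beta(\alpha+\beta)^R$ simple zeros.

Parametrize $I=(a,b)$ by $\mathbf R$ through a solution of $\dot x=(x-a)(b-x)$, omitting a factor when the corresponding endpoint is infinite. Then

$$x,\ 1/Q_1,\ w_1,\ \dots,\ 1/Q_r,\ w_r$$

is such a sequence, with $R=2r+1$ and $\alpha\le2D+4$. If $P$ has $N$ distinct zeros, then for small regular values $\pm\zeta$, the functions $P-\zeta$ and $P+\zeta$ have at least $2N$ simple zeros between them. The bound follows. $\square$

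LEMMA 4. *On any interval where they are defined, a linear combination of some of $y_1',\dots,y_m'$ has at most $N_0=(2^rD)^{O(r+1)}$ isolated zeros. If $J$ is slow to level $r+1$, then*

$$\int_J|y_m'|\le4M^{2m}(N_0+1)\,m\log M .$$

PROOF. Let $Q^*=Q_1\cdots Q_r$. By (1), the derivative of a polynomial $A$ in $(x,w_1,\dots,w_r)$ equals $\Delta A/Q^*$, where $\Delta A$ is a polynomial of degree at most $\deg A+rD$. By induction, $f_k=\pm A_k/B_k$, where $A_0=P$, $B_0=Q$, and

$$A_{k+1}=PQ^*A_kB_k,\qquad B_{k+1}=Q\,(B_k\Delta A_k-A_k\Delta B_k).$$

Neither $A_k$ nor $B_k$ vanishes where $f_k$ is defined. Their degrees obey $n_{k+1}\le2n_k+(r+1)D$, so $n_k\le2^kmD\le n$ for $k\le m-1$. Also,

$$y_{k+1}'=-\frac{B_k\Delta A_k-A_k\Delta B_k}{Q^*A_kB_k}.$$

Thus the linear combinations have format $(r,3mn)$, and the first claim follows from Lemma 3.

For the second claim, consider the $M^m$ polynomials

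$$\prod_{i=1}^mA_{i-1}^{\alpha_i}B_{i-1}^{M-1-\alpha_i},\qquad\alpha\in\{0,\dots,M-1\}^m.$$

They involve only $m-1$ variables and have degree less than $mMn$. So they lie in a space of dimension at most $(mMn)^{m-1}<M^m$, and are linearly dependent. Divide the dependence by $\prod B_{i-1}^{M-1}$ and recall that $f_{i-1}=e^{-y_i}$. We obtain real constants $b_\alpha$, not all zero, with

$$\sum_\alpha b_\alpha\exp\Big(-\sum_{i=1}^m\alpha_iy_i\Big)=0\quad\text{on }J.$$

At each point, the largest term in absolute value is at most $M^m$ times some other term. Hence $J$ is covered by the sets $\{|L_{\alpha\beta}|\le m\log M\}$, where $\alpha\ne\beta$, $b_\alpha b_\beta\ne0$, and

$$L_{\alpha\beta}=\log|b_\alpha/b_\beta|-\sum_{i=1}^m(\alpha_i-\beta_i)y_i .$$

Let $i$ be the first index with $\alpha_i\ne\beta_i$. Slowness says that $|y_{j+1}'|\le\delta|y_j'|$ for $1\le j<m$. Therefore

$$|L_{\alpha\beta}'|\ge|y_i'|\Big(1-\frac{M\delta}{1-\delta}\Big)\ge\frac{|y_m'|}2 .$$

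By the first claim, $L_{\alpha\beta}$ is monotone on each of at most $N_0+1$ intervals. The integral of $|L_{\alpha\beta}'|$ over $\{|L_{\alpha\beta}|\le m\log M\}$ is thus at most $2(N_0+1)m\log M$. Summing over the at most $M^{2m}$ pairs completes the proof. $\square$

PROOF OF THEOREM 1. Call a quantity *moderate* if it is at most $(2^rD)^{O((r+1)^2)}$. The numbers $N_0^{r+1}$ and $M^{2m}$ are moderate.

Every interval of level $k$ is slow to level $k$. The cuts in step 2 are zeros of $y_{k+1}'$ and of $y_{k+2}'\pm\delta y_{k+1}'$, with $k\le r$. By Lemma 4, an interval is split into at most $(N_0+1)(2N_0+1)$ parts. So $h_0$ has a moderate number of caps.

Cases (ii) and (iii) are used only for $k\le r$, and case (i) only for $k\le r+1$. All depths are therefore at most $r+1$. By Lemma 4, every oscillation $\Omega$ in case (i) is finite and moderate. Hence $\log K$ is moderate, and Lemma 2 gives $\int h_0\le K\int f$.

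On a part in step 4, either the chosen $i$ is less than $i^*$ and $h\le(1+\eta)f$, or it equals $i^*$ and $h\le\eta h_0/K$. Consequently,

$$f\le h,\qquad\int h\le(1+\eta)\int f+\frac\eta K\int h_0\le(1+\epsilon)\int f .$$

This proves exactness and the bound on the iterations. The cost of an iteration can be read from the algorithm.

It remains to count the cuts in step 4. On one cap, append $z_1,\dots,z_k$ and $e^{\kappa z_k}$ to the $w_j$. Since $z_{j+1}'=1/\prod_{i\le j}(z_i-c_i)$, each function $f-(1+\eta)^{-i}h_0$ has format $(2r+2,D+r+2)$. By Lemma 3, it has a moderate number of isolated zeros. There are $i^*=O(\epsilon^{-1}\log(2K/\epsilon))$ values of $i$, which gives the stated number of caps.

Each use of Lemmas 1 and 2 takes $O(r+1)$ limits and $O(1)$ searches for zeros. In case (i), it also takes the values of $y_{k+1}$ at its at most $N_0$ critical points. The multipliers in step 4 are found from one test point per part, and the areas are explicit. The bound on the set-up follows. $\square$

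## Discussion

Take $\epsilon=1$ and let $f$ be given by a straight-line program of length $\ell$. After a set-up of size $2^{O(\ell^3)}$, each variate costs $O(\ell)$ expected operations, whatever the constants in the program. Up to an absolute factor, generating a variate is then no more expensive than running the program once.

The table bound is a very large worst-case figure, and we report no implementation. The exact solver is an idealization, because an error in a cut point can make the hat invalid nearby. The theorem also does not cover formulas in which the gamma function is applied to $x$.

The depth, on the other hand, is optimal. Let $l_0=x$ and $l_{i+1}=\log l_i$, and consider

$$f=l_{r+1}'=\frac1{l_0l_1\cdots l_r}\qquad\text{on the interval where }0<l_{r+1}<L. \tag{4}$$

This function has format $(r,r+2)$ and integral $L$.

THEOREM 2. [OPTIMAL DEPTH] *For all $r\ge0$ and $N\ge1$ there is $c>0$ such that, for all large $L$, every hat for (4) with at most $N$ caps of depth at most $r$ has area at least $e^{cL}$.*

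PROOF. All constants depend on $r$ and $N$ only. Measure lengths in the variable $v=l_{r+1}$, and call an interval *long* if its length is at least a positive constant times $L$. For positive functions, write $g_1\approx g_2$ if $g_1/g_2$ varies by at most a bounded factor on the interval considered.

For $i\le r$ we have $l_i\ge1$ and $d\log l_i/dv=l_{i+1}\cdots l_r\ge1$. So a range in which $l_i$ varies by a bounded factor has bounded length. Deleting such a range from a long interval leaves a long interval on at least one side.

Some cap, of depth $k\le r$, lives on a long interval. We claim that for each $j\le k$ there are $i\le j$ and a long subinterval on which $|z_j'|\approx l_i'$. This is clear for $j=0$.

Suppose it holds for some $j<k$. Integrating from the end where $|z_j-c_j|$ is smallest gives $|z_j-c_j|\approx|l_i-c'|$ for a constant $c'$. Delete the range $|c'|/2\le l_i\le2|c'|$. On a remaining long interval, either $|l_i-c'|\approx1$ or $|l_i-c'|\approx l_i$. Then $|z_{j+1}'|=|z_j'|/|z_j-c_j|$ satisfies $|z_{j+1}'|\approx l_i'$ or $|z_{j+1}'|\approx l_{i+1}'$. This proves the claim.

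Taking $j=k$, we find $i\le r$ and a long interval on which

$$h/f\approx e^\Phi,\qquad\Phi=\kappa z_k+l_{i+1}+\dots+l_{r+1}.$$

The derivative $d\Phi/dl_{i+1}$ is the sum of $\kappa l_i\,dz_k/dl_i$ and a number in $[1,r+1]$. The first term either vanishes identically or has absolute value $\approx l_i$. After deleting one more range, we have a long interval on which this absolute value is everywhere at most $1/2$, or everywhere at least $r+2$.

On that interval $|d\Phi/dv|\ge1/2$. Since $h/f\ge1$ throughout, $h/f\ge e^{cL}$ on a subinterval of length one. Finally, $\int h\,dx=\int(h/f)\,dv$. $\square$

Exponentials and real powers of linear functions are caps of depth at most one. So the case $r=1$ shows that transformed density rejection, with any choice of logarithmic or power transformations, cannot keep both the table and the rejection constant bounded for the truncations of $1/(x\log x)$.

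## Application to multivariate densities

A set is *definable* if it is obtained from real polynomial equations and inequalities, in some variables and their exponentials, by finitely many unions, complements and projections. A function is definable if its graph is. This covers all formulas made of arithmetic, exp, log, real powers and case distinctions.

We need three facts about a definable function $g(p,x)$, where $p$ is a vector and $x$ is real. The first two follow from o-minimality (Wilkie, 1996; van den Dries, 1998). The third follows by compactness from the description of definable elements as coordinates of nonsingular solutions (Wilkie, 1996; Jones and Wilkie, 2008).

(a) For each $p$, the line can be cut into intervals on which $g(p,\cdot)$ is continuous and of constant sign. Their number is bounded independently of $p$.

(b) From a definable family of nonempty sets, one can choose a point of each set by a definable function.

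(c) There are finitely many square systems $\Pi(p,x,u_1,\dots,u_s,e^{u_1},\dots,e^{u_s})=0$, with $\Pi$ polynomial, such that for each $(p,x)$ one of them has a solution $u$ with nonsingular Jacobian in $u$ and with $u_1=g(p,x)$.

LEMMA 5. *Let $g\ge0$ be definable and let $\eta\in(0,1]$. There is a definable function of $p$ whose value is a table of boundedly many caps of bounded depth. If $g(p,\cdot)$ is integrable, the table is a hat for it with area at most $(1+\eta)^2\int g(p,x)\,dx$. Otherwise the table is empty.*

PROOF. By (b), choose the system and the solution in (c) definably. By (a), cut the line into boundedly many intervals on which the system is fixed, $u$ is continuous, and $g$ has constant sign. By the implicit function theorem, $u$ is analytic in $x$ on each interval. By Cramer's rule, the derivatives of the $u_i$ and $e^{u_i}$ are rational in $x$, $u$ and $e^u$, with bounded degree and nonvanishing denominator.

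Thus (1) holds with bounded $r$ and $D$, except that the equations need not be triangular. In Theorem 1, triangularity was used only to count zeros through Lemma 3. The functions concerned were $f$, linear combinations of the $y_i'$, and differences between $f$ and a cap. Here these are definable jointly in $x$, $p$ and their coefficients, so (a) bounds their isolated zeros. The proof of Theorem 1 therefore gives bounds on the number and depth of caps within which every integrable $g(p,\cdot)$ has a hat of area at most $(1+\eta)\int g$.

A table within these bounds is described by a fixed number of reals. Being a hat for $g(p,\cdot)$ is a definable condition on them, and the area is a definable function of them. By (b), choose a hat whose area is at most $1+\eta$ times the infimum, using zero caps if $\int g=0$. If there is no hat, choose the empty table. $\square$

Let $f(\theta,x_1,\dots,x_d)\ge0$ be definable, and choose $\eta$ with $(1+\eta)^{2d}\le1+\epsilon$. Put $g_d=f$. For $k=d,\dots,1$, apply Lemma 5 to $g_k$ in the variable $x_k$. Let $h_k$ be the resulting hat and let $g_{k-1}(\theta,x_1,\dots,x_{k-1})$ be its area, which is zero for an empty table. Each $g_{k-1}$ is again definable.

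**[Algorithm for definable densities on $\mathbf R^d$]**

**Repeat** the following round until one is completed. For $k=1,\dots,d$:

- Generate $X_k$ with density proportional to $h_k(\theta,X_1,\dots,X_{k-1},\cdot)$.
- Abandon the round with probability $1-g_k/h_k$, evaluated at $(\theta,X_1,\dots,X_k)$.

**Return** $(X_1,\dots,X_d)$.

THEOREM 3. *Fix a definable $f\ge0$ and $\epsilon>0$. For every $\theta$ with $0<\int f(\theta,x)\,dx<\infty$, the algorithm returns a vector with density proportional to $f(\theta,\cdot)$ after at most $1+\epsilon$ rounds on average. A round takes a bounded number of elementary operations and evaluations of fixed definable functions. If those evaluations take unit time, the generator is uniformly fast.*

PROOF. Fix $\theta$. By Lemma 5 and Tonelli's theorem, $\int g_{k-1}\le(1+\eta)^2\int g_k$. So all $g_k$ are integrable, and $g_0\le(1+\epsilon)\int f$. In particular, nonintegrable sections occur only on null sets. It follows that $g_k\le h_k$ almost everywhere, and that $g_k=0$ almost everywhere on the set where $g_{k-1}=0$. Hence $g_0>0$.

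By induction, the subdensity of $(X_1,\dots,X_k)$ on the event that the round survives step $k$ is

$$\frac{g_{k-1}}{g_0}\cdot\frac{h_k}{g_{k-1}}\cdot\frac{g_k}{h_k}=\frac{g_k}{g_0}.$$

For $k=d$, this shows that the output has the right law and that a round is completed with probability $\int f/g_0\ge1/(1+\epsilon)$. $\square$

This result assumes more than Theorem 1. Evaluating a definable function can require solving systems of equations, and this is now done inside the loop. We also give no explicit bound on the table sizes.

## Another example: a family that needs the solver

For the GIG and gamma laws, Devroye (2014) replaced the solutions of his design equations by closed-form approximations. This cannot be done for all Pfaffian families, and no other method avoids the difficulty. For $x>0$, let

$$G(x)=\log x-\frac1x-a,\qquad H(x)=b-x-e^x .$$

Both functions are concave and strictly monotone, and each has one zero. The two zeros coincide at $t$ exactly when $(a,b)$ equals

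$$\xi(t)=\left(\log t-1/t,\ t+e^t\right).$$

Consider the two families

$$f=GH\ \text{ on }\{G>0,\ H>0\},\qquad\qquad f=\frac1{G^2+H^2}\ \text{ on }(0,\infty). \tag{5}$$

The first is log-concave, and is defined when its support is nonempty. The second has fixed support, and is defined for $(a,b)$ off the curve $\xi$. Both have format $(2,4)$.

Let $\theta_j=\xi(t)+(0,1/j)$. In both families, the law with parameter $\theta_j$ converges to the point mass at $t$. In the first, the support shrinks to $t$. In the second, the integral outside any neighborhood of $t$ stays bounded, while the total integral diverges by Fatou's lemma.

We now allow any program that receives $(a,b)$ and uses elementary operations, unlimited memory, and countably many arbitrary real constants. It may even extract the real roots of any polynomial in one step.

THEOREM 4. [NO GENERATOR WITHOUT A SOLVER] *Suppose that such a program generates one of the families (5) exactly. Then for almost every $t>0$, its total running time at $\theta_j$ tends to infinity in probability as $j\to\infty$. In particular, it is not uniformly fast.*

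The idea is that no nonzero closed-form function of $(a,b)$ vanishes along $\xi$, so a short computation cannot detect that its input is close to the curve.

Consider holomorphic germs in $(a,b)$ at a point of the curve, and write $\bar v(t)=v(\xi(t))$ for restrictions. A *tower* is a sequence of such germs $\ell_1,\dots,\ell_n$ with the following property. For each $i$, one of $\ell_i$ and $e^{\ell_i}$ is algebraic over $\mathcal K_{i-1}$, and the other one, called $\sigma_i$, is not. Here $\mathcal K_i=\mathbf C(a,b,\sigma_1,\dots,\sigma_i)$.

LEMMA 6. *Let the holomorphic germ $v$ be algebraic over $\mathcal K_n$ for some tower. Then $\bar v$ is not the function $t$, and $\bar v\equiv0$ only if $v\equiv0$.*

PROOF. Ax (1971) proved the following. If $N$ holomorphic germs in one variable are linearly independent over $\mathbf Q$ modulo constants, then they and their exponentials generate a field of transcendence degree at least $N+1$ over $\mathbf C$.

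We prove two statements by induction on $n$:

- $(A_n)$: $t,\log t,\bar\ell_1,\dots,\bar\ell_n$ are linearly independent over $\mathbf Q$ modulo constants.
- $(B_n)$: $t,\bar a,\bar b,\bar\sigma_1,\dots,\bar\sigma_n$ are algebraically independent over $\mathbf C$.

Put $\bar{\mathcal K}_n=\mathbf C(\bar a,\bar b,\bar\sigma_1,\dots,\bar\sigma_n)$. We first note what $(B_n)$ implies. A nonzero $v$ that is algebraic over $\mathcal K_n$ satisfies a polynomial equation with coefficients in $\mathbf C[a,b,\sigma_1,\dots,\sigma_n]$ and nonzero constant term. By $(B_n)$, nonzero coefficients stay nonzero after restriction. So $\bar v$ is nonzero and algebraic over $\bar{\mathcal K}_n$, and thus differs from $t$. In particular, $(B_n)$ implies the lemma.

Statement $(A_0)$ is clear. Since $\log t=\bar a+1/t$ and $e^t=\bar b-t$, Ax's theorem gives $(B_0)$.

Assume both statements for $n-1$, and suppose that $(A_n)$ fails. Then there are integers $\alpha,\beta,q_i$, with $q_n\ne0$, and a constant $c$, such that $L=c+\sum q_i\ell_i$ has $\bar L=\alpha t+\beta\log t$. Thus

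$$\bar L=\alpha t+\beta(\bar a+1/t),\qquad e^{\bar L}=(\bar b-t)^\alpha t^\beta .$$

One of $L$ and $e^L$ is algebraic over $\mathcal K_{n-1}$, so its restriction is algebraic over $\bar{\mathcal K}_{n-1}$. But $t$ is transcendental over that field, and both displayed expressions are nonconstant rational functions of $t$ over it unless $\alpha=\beta=0$. Hence $\bar L\equiv0$.

By the consequence of $(B_{n-1})$ noted above, $L\equiv0$ or $e^L\equiv1$. In either case $L$ is constant. Then both $\ell_n$ and $e^{\ell_n}$ are algebraic over $\mathcal K_{n-1}$, a contradiction. This proves $(A_n)$.

The $n+2$ germs in $(A_n)$ and their exponentials are all algebraic over $\bar{\mathcal K}_n(t)$. By Ax's theorem, this field has transcendence degree at least $n+3$, which is $(B_n)$. $\square$

PROOF OF THEOREM 4. Fix the sequence $u$ of uniform variates. A *term* is a finite expression in $a$, $b$, the integers, the program's constants and the entries of $u$. It may use arithmetic, exp, log, sin, cos, arctan, and the $i$-th real root of a polynomial. We regard it as defined where its divisors are nonzero, its logarithms have positive arguments, and its polynomials have nonzero leading coefficient, nonzero discriminant and enough real roots. There are countably many terms, and each is analytic on an open set of pairs $(a,b)$.

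The germ of a term at a point of $\xi$ is algebraic over some $\mathcal K_n$. Indeed, each transcendental operation can be written through a complex pair $(\ell,e^\ell)$, one member of which is algebraic over the field built so far. We add the pair to the tower whenever the other member is not.

Call $t_0$ *generic* for $u$ if every term $v$ defined at $\xi(t_0)$ has two properties: $v(\xi(t_0))\ne t_0$, and $v(\xi(t_0))=0$ only if $v$ vanishes near $\xi(t_0)$. By Lemma 6, a nongeneric point is an isolated zero of some $\bar v$ or $\bar v-t$. So only countably many points are nongeneric for $u$. The condition is Borel in $(t_0,u)$. By Fubini's theorem, almost every $t$ is generic for almost every $u$. Fix such a $t$, and a $u$ for which it is generic.

The germs of terms at $\xi(t)$ now form a field, and every nonzero germ has a nonzero value at $\xi(t)$. Run the program for $S$ steps on the input $\xi(t)$, treating an illegal operation as a failure to halt. We claim that on some neighborhood of $\xi(t)$, the program follows the same path and all computed numbers are given by fixed terms. This follows by induction over the steps:

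- The sign of a term is locally constant. So are the outcomes of comparisons and the legality of operations.
- A term whose value is an integer is locally constant. So every truncation is locally constant.
- A polynomial can be replaced by its square-free part over the field of germs. This has the same roots nearby, and its leading coefficient and discriminant do not vanish. So its real roots are terms. This includes square roots.

Let $E_S$ be the event that the run at $\xi(t)$ halts within $S$ steps. On $E_S$, the output at $\theta_j$ converges almost surely to the value of a term at $\xi(t)$, and this value is not $t$. But the outputs converge to $t$ in probability, because the generator is exact. Thus $E_S$ has probability zero.

Almost surely, then, the run at $\theta_j$ takes more than $S$ steps for all large $j$. Since $S$ is arbitrary, the theorem follows. $\square$
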